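# Identification of meshed power distribution networks from voltage correlations and effective impedances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a power distribution network is determined by the covariance of its voltage magnitudes together with the effective impedance that each bus can measure locally. Neither dataset suffices alone. We use the linearized model with a uniform inductance/resistance ratio, $n$ metered buses, and uncorrelated loads of unknown positive variances. We prove a maximum principle: if two grids have the same voltage covariance, no transfer impedance differs between them by a larger factor than some effective impedance does. A version for inexact data holds with absolute constants, for all topologies, line impedances and load variances. Given the effective impedances, $\Theta(n)$ independent Gaussian samples are then necessary and sufficient, in the worst case, to estimate all normalized transfer impedances to a small fixed accuracy. If one effective impedance is missing, no finite number suffices uniformly. We also find the exact worst-case sensitivity of the Laplacian to errors in the effective impedances, and show that a semidefinite program attains it when the data are sufficiently accurate.

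## I. INTRODUCTION

Voltage regulation, reconfiguration and the dispatch of distributed generators all rely on a model of the power distribution network. At low and medium voltage this model is often missing or outdated, and the devices connected to the grid have to infer it. Two kinds of measurement are within their reach without any coordinated experiment:

- **effective impedances** - an inverter can perturb its own current, observe its own voltage, and estimate the impedance of the grid at its point of connection [1];
- **voltage correlations** - meters can record the voltage magnitudes produced by the natural fluctuations of the loads.

Bolognani, Bof, Michelotti, Muraro and Schenato [2] remarked that the first kind cannot reveal the topology, and showed that the second kind does when the grid is radial. For meshed grids, however, the voltage covariance is also insufficient (Section III). We ask here what the two kinds of measurement determine *together*.

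In the linear model of [2], they determine every grid, and they do so stably. The reason is that the difference between the impedance matrices of two grids with the same covariance solves a discrete Dirichlet problem, whose boundary data are the differences of the effective impedances. We obtain the following results.

- Errors in the data reach the normalized transfer impedances with an absolute constant, regardless of size, topology, conditioning and load variances (Theorem 6).
- To first order, errors in the effective impedances reach the Laplacian amplified by exactly $2\mu-1$, in the worst case over the load variances. Here $\mu$ is the largest product of self-admittance and effective impedance at a bus (Theorem 7, Proposition 8). A convex program attains this factor when the errors are small compared with $\mu^{-2}$ (Theorem 10).
- For Gaussian loads, estimating the normalized transfer impedances to a small fixed accuracy takes $\Theta(n)$ samples in the worst case (Corollary 11, Proposition 12). The upper bound is information-theoretic: it holds for any grid that fits the data, but we do not show how to find one efficiently.

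The literature that followed [2] is surveyed in [3]. When the load variances are unknown, its covariance-based guarantees cover radial grids [4] and triangle-free grids [5]. When the load covariance is known, any grid is recovered by a matrix square root [5, Lemma 2]. In that setting, Rayas, Anguluri and Dasarathy [6] need only logarithmically many samples at bounded degree. This is fewer than we use, but they assume an incoherence condition, and their constants depend on the conditioning of the grid and of the loads. Probing [7] and injection metering [8] observe transfer impedances directly, whereas we observe none of them. To our knowledge, ours is the first guarantee without injection data that is uniform over all meshed grids and all load variances. The price is one local measurement per bus, and Proposition 8 shows that none of these can be dropped.

The convex program that we use is known in differential privacy, where it optimizes the matrix mechanism [9], [10]. Uniqueness for exact data can also be deduced from those works, although the connection with power grids does not seem to have been noticed. The maximum principle and the stability and sampling results rely on the sign pattern of the Laplacian, and they are the contribution of this paper.

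Section II collects the notation and two tools, and Section III describes the model. Section IV compares two grids with similar data. Section V presents the algorithm, and Section VI studies the number of samples.

## II. MATHEMATICAL PRELIMINARIES AND NOTATION

We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_v$ for the $v$-th coordinate vector. The symbol $\le$ compares matrices entrywise, and $\preceq$ is the semidefinite order. For positive definite matrices and for positive vectors, we measure relative errors by the metrics

$$d(A,B)=\min\{t\ge0:\ e^{-t}A\preceq B\preceq e^tA\},\qquad d(r,r')=\max_v|\log(r'_v/r_v)|.$$

The first is invariant under inversion and congruence.

For $\Sigma,\Lambda\succ0$, the equation $X\Sigma X=\Lambda$ has the unique positive definite solution $X=\Sigma^{-1/2}(\Sigma^{1/2}\Lambda\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$. This is the geometric mean of $\Sigma^{-1}$ and $\Lambda$, and the following property is standard [11].

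**Lemma 1:** Let $X\Sigma X=\Lambda$ and $X'\Sigma'X'=\Lambda'$, all matrices being positive definite. If $\Sigma'\succeq a\Sigma$ and $\Lambda'\preceq b\Lambda$ with $a,b>0$, then $X'\preceq\sqrt{b/a}\,X$. In particular, $2d(X,X')\le d(\Sigma,\Sigma')+d(\Lambda,\Lambda')$.

*Proof:* If $X'z=\lambda Xz$ with $z\ne0$, then $b\,z^T\Lambda z\ge z^T\Lambda'z=\lambda^2z^TX\Sigma'Xz\ge\lambda^2a\,z^T\Lambda z$. ∎

A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative [12]. The next lemma is the classical discrete maximum principle, applied on the set of pairs of indices.

**Lemma 2:** Let $L,L'$ be Stieltjes matrices and $\Sigma,\Sigma'$ positive diagonal matrices. Define

$$Q=\Sigma^{-1}L,\qquad Q'=\Sigma'^{-1}L',\qquad \mathcal T(F)=QF+FQ'^T .$$

Suppose that $\mathcal T(F)$ is diagonal and that, for each $v$, either $F_{vv}\ge0$ or $\mathcal T(F)_{vv}=0$. Then $F\ge0$, and

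$$\mathcal T(F)_{vv}\le(Q_{vv}+Q'_{vv})F_{vv}.\tag{1}$$

*Proof:* The vectors $\phi=Q^{-1}\mathbf 1$ and $\phi'=Q'^{-1}\mathbf 1$ are positive. Hence $G=\phi\phi'^T$ and $\mathcal T(G)=\mathbf 1\phi'^T+\phi\mathbf 1^T$ have positive entries.

Suppose that $F$ has a negative entry. Take the least $t>0$ such that $F+tG\ge0$, and let $(h,k)$ be a zero entry of $F+tG$. Then $F_{hk}<0$, so $\mathcal T(F)_{hk}=0$ and $\mathcal T(F+tG)_{hk}>0$. But the off-diagonal entries of $Q$ and $Q'$ are nonpositive, which gives $\mathcal T(F+tG)_{hk}\le0$. Therefore $F\ge0$, and the same signs yield (1). ∎

## III. GRID MODEL

The network is a connected graph on the nodes $\{0,1,\dots,n\}$, where node $0$ is the point of common coupling (PCC) and has fixed voltage. The graph is otherwise arbitrary. The line between $h$ and $k$ has impedance $e^{j\theta}/w_{hk}$, with $w_{hk}>0$ and a common angle $\theta$.

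Let $L$ be the Laplacian with weights $w_{hk}$, after deletion of row and column $0$, and let $X=L^{-1}$. These *reduced Laplacians* are exactly the Stieltjes matrices with $L\mathbf 1\ge0$. A unit current injected at $k$ changes the voltage at $h$ by $e^{j\theta}X_{hk}$. We call $X_{hk}$ a *transfer impedance* and $r_v=X_{vv}$ the *effective impedance* at $v$.

By [2, Lemma 4], the centered voltage magnitudes are, to first order, $y=Xp$. Here $p_v$ is a fixed linear combination of the centered active and reactive injections at bus $v$. All our results concern this linear model.

**Assumption 3:** We have $y=Xp$, and the covariance of $p$ is $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, with unknown $\sigma_v>0$.

A *grid* is a pair $(L,\Sigma)$. Its *data* are the voltage covariance $\Lambda=X\Sigma X$ and the vector $r$. For $c>0$, the *rescaled* grid $(L/c,\Sigma/c^2)$ has impedance matrix $cX$ and the same covariance.

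Neither part of the data determines the topology. The path $0-1-2$ with unit lines has $r=(1,2)$, and so does the star whose two lines leave the PCC with impedances $1$ and $2$. Moreover, this path with $\Sigma=I$ has the same covariance as a triangle, since

$$\begin{bmatrix}2&-1\\-1&1\end{bmatrix}^2=\begin{bmatrix}7&-4\\-4&8\end{bmatrix}\begin{bmatrix}10&0\\0&160\end{bmatrix}^{-1}\begin{bmatrix}7&-4\\-4&8\end{bmatrix}.$$

The accuracy on the lines will be governed by

$$\mu=\max_v L_{vv}\,r_v .$$

This number does not depend on the loads, and $\mu\ge1$ by the Cauchy–Schwarz inequality. In a radial grid with equal lines, it is the largest product of the degree and the depth of a bus.

To read the topology from an estimate of $L$, set $a_0=-\mathbf 1$ and $a_v=\mathbf 1_v$. For any $L\succ0$ and $0\le h<k\le n$, define

$$\omega_{hk}(L)=\frac{-a_h^TLa_k}{\sqrt{(a_h^TLa_h)(a_k^TLa_k)}}.$$

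For a reduced Laplacian, the numerator is $w_{hk}$ if the line exists and zero otherwise.

**Lemma 4:** Suppose that $\omega_{hk}(L)\ge\omega>0$ on every line, and let $\hat L\succ0$ satisfy $d(L,\hat L)<\omega/6$. Then the lines are exactly the pairs with $\omega_{hk}(\hat L)>\omega/2$.

*Proof:* Let $\tau=d(L,\hat L)$. Since $|\omega_{hk}|\le1$, we have $\tau<1/6$. From $\pm(L-\hat L)\preceq(e^\tau-1)\hat L$, the two numerators differ by at most $e^\tau-1$ times the denominator for $\hat L$. The ratio of the denominators lies in $[e^{-\tau},e^\tau]$. Thus $|\omega_{hk}(\hat L)-\omega_{hk}(L)|\le2(e^\tau-1)\le3\tau<\omega/2$. ∎

## IV. COMPARISON OF TWO GRIDS

Let $(L,\Sigma)$ and $(L',\Sigma')$ be any two grids on the same buses. We measure the distance between their data by

$$\alpha=d(r,r'),\qquad\varepsilon=d(\Lambda,\Lambda'),\qquad\beta=\sinh(\varepsilon/2),\qquad\eta=\alpha+\beta .\tag{2}$$

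Notice that $\varepsilon\le2\beta$. Although the covariance is nonlinear in the unknowns, $X'-X$ satisfies an exact equation for the operator $\mathcal T$ of Lemma 2.

**Lemma 5:** There exists a matrix $Z$ such that

$$\mathcal T(X-X'+Z)=\Sigma^{-1}-\Sigma'^{-1},\qquad |Z_{hk}|\le\beta\sqrt{r_hr'_k}\quad\text{for all }h,k .$$

*Proof:* We have $QX=\Sigma^{-1}$, $X'Q'^T=\Sigma'^{-1}$, $Q\Lambda=X$ and $\Lambda'Q'^T=X'$. Hence

$$\mathcal T(X-X')=\Sigma^{-1}-\Sigma'^{-1}-Q(\Lambda'-\Lambda)Q'^T.$$

Both $Q$ and $Q'$ are similar to positive definite matrices. Therefore

$$Z=\int_0^\infty e^{-tQ}Q(\Lambda'-\Lambda)Q'^Te^{-tQ'^T}dt$$

converges and satisfies $\mathcal T(Z)=Q(\Lambda'-\Lambda)Q'^T$. This proves the equation.

For $\lambda\in[e^{-\varepsilon},e^\varepsilon]$ we have $|\lambda-1|\le2\beta\sqrt\lambda$. Diagonalizing $\Lambda$ and $\Lambda'$ by a common congruence gives, for all $x,x'$,

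$$|x^T(\Lambda'-\Lambda)x'|\le2\beta\sqrt{x^T\Lambda x}\,\sqrt{x'^T\Lambda'x'} .$$

We apply this to $x(t)=Q^Te^{-tQ^T}\mathbf 1_h$ and $x'(t)=Q'^Te^{-tQ'^T}\mathbf 1_k$. Since $Q\Lambda Q^T=\Sigma^{-1}=\frac12(QX+XQ^T)$,

$$\int_0^\infty x^T\Lambda x\,dt=-\frac12\int_0^\infty\frac{d}{dt}\big[e^{-tQ}Xe^{-tQ^T}\big]_{hh}\,dt=\frac{r_h}2 .$$

In the same way, $\int_0^\infty x'^T\Lambda'x'\,dt=r'_k/2$. The Cauchy–Schwarz inequality in $t$ concludes the proof. ∎

The load variances have disappeared from the bound on $Z$. This leads to our main result.

**Theorem 6:** For any two grids and all buses $h,k$, the following hold.

(a) If $\Lambda=\Lambda'$, then

$$\Big(\min_v\frac{r'_v}{r_v}\Big)X_{hk}\ \le\ X'_{hk}\ \le\ \Big(\max_v\frac{r'_v}{r_v}\Big)X_{hk}.$$

In particular, $\Lambda$ and $r$ determine both $L$ and $\Sigma$.

(b) In general,

$$|X'_{hk}-X_{hk}|\le(e^{2\eta}-1)\sqrt{r_hr_k}.$$

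*Proof:* (a) Rescale the second grid by $c=\min_v r_v/r'_v$. The covariances remain equal, so $Z=0$ in Lemma 5. For this pair of grids, $\mathcal T(X-cX')$ is diagonal and $X-cX'$ has nonnegative diagonal. Lemma 2 gives $cX'\le X$. Exchanging the grids gives the other inequality. If $r=r'$, then $X=X'$ and $\Sigma=L\Lambda L=\Sigma'$.

(b) Let $(L'',\Sigma'')$ be the second grid rescaled by $e^{-\eta}$. Then

$$\beta\le\log(r_v/r''_v)\le2\alpha+\beta .$$

Apply Lemma 5 to $(L,\Sigma)$ and $(L'',\Sigma'')$, and set $F=X-X''+Z$. We have

$$r_v-r''_v=2\sqrt{r_vr''_v}\,\sinh\big(\tfrac12\log(r_v/r''_v)\big)\ge\beta\sqrt{r_vr''_v}\ge|Z_{vv}|.$$

Also $r_v-r''_v\le(2\alpha+\beta)r_v$ and $|Z_{vv}|\le\beta r_v$. Hence

$$0\le F_{vv}\le2\eta r_v.\tag{3}$$

Lemma 2 gives $F\ge0$, and therefore

$$X'_{hk}\le e^\eta\big(X_{hk}+\beta\sqrt{r_hr_k}\big).$$

Exchanging the grids and using $r'\le e^\eta r$, we obtain

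$$X'_{hk}\ge e^{-\eta}X_{hk}-\beta e^\eta\sqrt{r_hr_k}.$$

Now $0\le X_{hk}\le\sqrt{r_hr_k}$ and $\beta\le\eta$. The claim follows because both $e^\eta(1+\eta)-1$ and $\eta(1+e^\eta)$ are at most $e^{2\eta}-1$. ∎

The case $\Lambda=\Lambda'$ has a probabilistic reading, reminiscent of the coalescing random walks dual to the voter model [13]. Start a walker at $h$ on the first grid, with generator $-Q$, and an independent walker at $k$ on the second, with generator $-Q'$. Then $X'_{hk}-X_{hk}$ is the expectation of $r'-r$ at the bus where they first meet, counted as zero if one of them reaches the PCC earlier.

Two extensions are immediate.

- Uniqueness persists if each bus reports *either* $r_v$ *or* $\sigma_v$, since Lemma 2 then applies to $\pm(X-X')$.
- Unmetered buses with no injection can be eliminated by Kron reduction, which yields another reduced Laplacian [14]. Theorem 6 then applies to the transfer impedances among the remaining buses. Eliminating a junction creates triangles, so this case needs arbitrary graphs even for a radial feeder.

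We now pass from the transfer impedances to the lines.

**Theorem 7:** Let $\mu$ refer to the first grid. If $\mu\eta<1/5$, then

$$d(L,L')\le\frac{2\mu\eta}{1-5\mu\eta}-\eta+\varepsilon .$$

In particular, $d(L,L')\le5\mu\eta$ when $\mu\eta\le1/10$.

*Proof:* We keep the notation of the previous proof. Set $m=2\mu\eta$, and assume for now only that $m<1$. Let $\lambda$ be the least number with $L''\preceq\lambda L$. By (1) and (3),

$$\frac1{\sigma_v}-\frac1{\sigma''_v}\le\Big(\frac{L_{vv}}{\sigma_v}+\frac{L''_{vv}}{\sigma''_v}\Big)2\eta r_v\le\frac m{\sigma_v}+\frac{m\lambda}{\sigma''_v}.$$

Thus $\Sigma\succeq\frac{1-m}{1+m\lambda}\Sigma''$. As $\Lambda\preceq e^\varepsilon\Lambda''$, Lemma 1 gives $(1-m)\lambda^2\le e^\varepsilon(1+m\lambda)$.

The number $t=e^{-\varepsilon}\lambda$ then satisfies $(1-m)t^2\le1+mt$, that is, $(t+1)((1-m)t-1)\le0$. Hence $t\le1/(1-m)$, and

$$L'\preceq\frac{e^{\varepsilon-\eta}}{1-2\mu\eta}\,L.\tag{4}$$

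Since $\varepsilon-\eta+\alpha\le\beta\le\mu\eta$, inequality (4) and $r'\le e^\alpha r$ bound the parameter of the second grid:

$$\mu'\le\frac{e^{\mu\eta}\mu}{1-2\mu\eta}\le\frac{\mu}{1-3\mu\eta}.$$

So $2\mu'\eta<1$, and (4) also holds with the grids exchanged. In both directions the factor is at most $e^{\varepsilon-\eta}\big(1+\frac{2\mu\eta}{1-5\mu\eta}\big)$. Taking logarithms proves the first claim. The second follows from $\varepsilon-\eta\le\mu\eta$. ∎

The next construction shows that the first-order constant and the set of measurements are both optimal, for every network.

**Proposition 8:** Let $L$ be a reduced Laplacian, $v$ a bus, and $t>0$. Then $L_t=(X+t\mathbf 1_v\mathbf 1_v^T)^{-1}$ is a reduced Laplacian. Its graph is that of $L$ with the neighbors of $v$ joined pairwise. There are load variances $\Sigma,\Sigma_t$ that make the covariances of $(L,\Sigma)$ and $(L_t,\Sigma_t)$ arbitrarily close in the metric $d$.

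*Proof:* Let $\ell=L\mathbf 1_v$ and $g=1+tL_{vv}$, so that $L_t=L-t\ell\ell^T/g$. This update divides the weights of the lines at $v$ by $g$. It also adds $tw_{hv}w_{kv}/g$ to $w_{hk}$ for each pair of neighbors $h,k$ of $v$, including the PCC. The first two claims follow.

Give unit variance to all loads other than $v$. Give $v$ the variance $\zeta^2$ in $\Sigma$ and $\zeta^2/g^2$ in $\Sigma_t$. The distance between the covariances is $d(I,MM^T)$, where

$$M=\Sigma^{-1/2}(I+t\ell\mathbf 1_v^T)\Sigma_t^{1/2}.$$

The matrix $M$ differs from $I$ only in the entries $M_{hv}=\zeta tL_{hv}/g$ with $h\neq v$. These vanish as $\zeta\to0$. ∎

For the constant, choose $v$ attaining $\mu$, take $t=(e^{2\alpha}-1)r_v$, and rescale the second grid by $e^{-\alpha}$. Then $d(r,r')=\alpha$, while

$$d(L,L')\ge\log\big(1+\mu(e^{2\alpha}-1)\big)-\alpha .$$

Combining this with Theorem 7, we find that for every $L$, as $\alpha\to0$,

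$$\sup\big\{d(L,L'):\ d(r,r')\le\alpha,\ d(\Lambda,\Lambda')\le\alpha^2\big\}=(2\mu-1)\alpha+O(\alpha^2),\tag{5}$$

where the supremum is over $\Sigma$ and over the second grid.

For the measurements, notice that $L$ and $L_t$ have the same effective impedances except at $v$, however large $t$ is. For any fixed number of Gaussian samples, the total variation distance between the two voltage records tends to zero with $\zeta$. Without $r_v$, therefore, no sample size allows $X$ to be estimated uniformly over the load variances. If $L$ is radial and $v$ has at least two neighbors, no such sample size even allows a radial grid to be told from a meshed one.

## V. IDENTIFICATION ALGORITHM

Given estimates $\hat\Lambda\succ0$ and $\hat r>0$, consider the problem

$$\min_{\tilde X\succ0}\ \operatorname{tr}(\hat\Lambda\tilde X^{-1})\quad\text{subject to}\quad\tilde X_{vv}\le\hat r_v,\quad v=1,\dots,n.\tag{6}$$

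A Schur complement turns it into a semidefinite program. It has a unique solution [9], whose optimality conditions are given in [10]. We recall the direction that we need.

**Lemma 9 (see [9], [10]):** Suppose that $\hat X\succ0$ has diagonal $\hat r$, and that $\hat X\hat\Sigma\hat X=\hat\Lambda$ for some positive diagonal $\hat\Sigma$. Then $\hat X$ is the unique solution of (6).

*Proof:* Let $\tilde X$ be feasible and let $E=\tilde X-\hat X$. Expanding the product gives

$$\operatorname{tr}(\hat\Lambda\tilde X^{-1})-\operatorname{tr}(\hat\Lambda\hat X^{-1})=\operatorname{tr}(\hat\Sigma E\tilde X^{-1}E)+\sum_v\hat\sigma_v(\hat r_v-\tilde X_{vv}).$$

The right-hand side is positive unless $E=0$. ∎

With exact data, (6) therefore returns the true grid. For a candidate network with weights $\tilde w_{hk}$, the objective is $\sum_{h<k}\tilde w_{hk}\operatorname{Var}(y_h-y_k)$, where $y_0=0$. Among all networks with the measured effective impedances, the true one is thus the one in which the observed fluctuations dissipate the least energy.

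**Algorithm**

1. *Collect the effective impedances $\hat r$ and the sample covariance $\hat\Lambda$ of the voltage magnitudes.*
2. *Solve (6), and let $\hat L$ be the inverse of the solution.*
3. *Given a lower bound $\omega$ on the normalized line weights, return the pairs with $\omega_{hk}(\hat L)>\omega/2$.*

With inexact data $\hat L$ need not be a Laplacian, so Theorem 7 does not apply to it. It nevertheless attains the optimal constant in (5).

**Theorem 10:** Define $\eta$ as in (2), with $\alpha=d(r,\hat r)$ and $\varepsilon=d(\Lambda,\hat\Lambda)$. If $\mu^2\eta\le1/64$, then

$$d(L,\hat L)\le(2\mu-1)(1+64\mu^2\eta)\,\eta+\varepsilon/2\le4\mu\eta .$$

*Proof:* Multiply $X,\tilde X,\Lambda,\hat\Lambda$ on both sides by $\Sigma^{1/2}$, and multiply $r_v,\hat r_v$ by $\sigma_v$. This preserves (6), $\mu$, all distances, and the Stieltjes property, which is all that Lemma 2 requires. We may thus assume $\Sigma=I$ and $\Lambda=X^2$. Write $\kappa=2\mu-1$.

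*Step 1: the linearized problem.* The map $\Phi(W)=\int_0^\infty e^{-tL}We^{-tL}dt$ inverts $F\mapsto LF+FL$, preserves $\preceq$, and satisfies $\Phi(I)=X/2$. Define the matrix $P$ by

$$(Px)_v=2\,\Phi(\operatorname{diag}x)_{vv}/r_v .$$

Then $P\ge0$ and $P\mathbf 1=\mathbf 1$.

Let $b=\|Px\|_\infty$ and $F=bX-2\Phi(\operatorname{diag}x)$. We have $LF+FL=2(bI-\operatorname{diag}x)$ and $0\le F_{vv}\le2br_v$. By (1), $b-x_v\le L_{vv}F_{vv}\le2\mu b$. Applying this to $-x$ as well gives $\|x\|_\infty\le\kappa b$. Hence $P$ is invertible and

$$\|P^{-1}\|_{\infty\to\infty}\le\kappa.\tag{7}$$

*Step 2: the remainder.* Let $\|x\|_\infty\le\rho\le1/4$, let $S=\operatorname{diag}(e^{-x_v})$, and let $Y\succ0$ solve $YSY=X^2$. The matrix $M=LY$ satisfies $MSM^T=I$. Expanding $(M-S^{-1})S(M-S^{-1})^T\succeq0$ gives

$$LY+YL\preceq I+S^{-1}.$$

Similarly, with $H=XY^{-1}X$, expanding $(M^{-1}-I)(M^{-1}-I)^T\succeq0$ gives

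$$LH+HL\preceq I+S.$$

Moreover $Y\succeq2X-H$, because $(Y-X)Y^{-1}(Y-X)\succeq0$. Applying $\Phi$ to the two displayed inequalities, we get

$$X+\Phi(I-S)\preceq Y\preceq X+\Phi(S^{-1}-I).$$

On the diagonal, this says that $Y_{vv}/r_v$ lies between $1+\frac12[P(\mathbf 1-e^{-x})]_v$ and $1+\frac12[P(e^x-\mathbf 1)]_v$. Since $|e^z-1-z|\le z^2$ for $|z|\le1$, both increments over $1$ are within $\rho^2/2$ of $(Px)_v/2$. In particular, they have modulus at most $5\rho/8$. Using $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, we obtain

$$\big|\log(Y_{vv}/r_v)-\tfrac12(Px)_v\big|\le\rho^2 .\tag{8}$$

*Step 3: a fixed point.* Let $\hat Y(x)\succ0$ solve $\hat YS\hat Y=\hat\Lambda$. It depends continuously on $x$, and $d(Y,\hat Y)\le\varepsilon/2$ by Lemma 1. By (8),

$$\log(\hat Y(x)_{vv}/\hat r_v)=\tfrac12(Px)_v+f_v(x),\qquad\|f(x)\|_\infty\le\eta+\rho^2 .$$

Choose $\rho=4\kappa\eta$. Since $16\kappa^2\eta\le64\mu^2\eta\le1$, we have $\rho\le1/4$ and $\rho^2\le\eta$. By (7), the continuous map $x\mapsto-2P^{-1}f(x)$ sends the cube $\|x\|_\infty\le\rho$ into itself. Brouwer's theorem provides a fixed point, and this point satisfies $\|x\|_\infty\le2\kappa(\eta+\rho^2)$.

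At the fixed point, $\hat Y(x)$ has diagonal $\hat r$, so it solves (6) by Lemma 9. Lemma 1 finally gives

$$d(L,\hat L)\le\tfrac12(\|x\|_\infty+\varepsilon)\le\kappa\eta(1+16\kappa^2\eta)+\varepsilon/2 .$$

Both claimed bounds follow, since $\kappa\le2\mu$ and $\varepsilon/2\le\eta$. ∎

## VI. NUMBER OF SAMPLES

Let $y^{(1)},\dots,y^{(N)}$ be independent samples from $\mathcal N(0,\Lambda)$, and let $\hat\Lambda=\frac1N\sum_ty^{(t)}y^{(t)T}$. Fix a tolerance $0<\gamma\le1/12$. We say that a grid $(L',\Sigma')$ *fits the data* if $d(\Lambda',\hat\Lambda)\le3\gamma$ and $d(r',\hat r)\le\gamma$. This can be checked for the output of any estimation method.

**Corollary 11:** Let $0<\delta<1$. Suppose that $d(r,\hat r)\le\gamma$ and

$$N\ge\gamma^{-2}\Big(\sqrt n+\sqrt{2\log(2/\delta)}\Big)^2 .$$

Then, with probability at least $1-\delta$, the true grid fits the data and the following hold.

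(a) Every grid that fits the data satisfies $|X'_{hk}-X_{hk}|\le21\gamma\sqrt{r_hr_k}$ for all $h,k$.

(b) If $\mu\gamma\le1/60$, every such grid satisfies $d(L,L')\le30\mu\gamma$.

(c) If $\mu^2\gamma\le1/192$, the algorithm gives $d(L,\hat L)\le12\mu\gamma$. If also $\mu\gamma<\omega/72$, it returns the exact topology.

*Proof:* The singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [15, Theorem II.13]. Hence, with probability at least $1-\delta$,

$$d(\Lambda,\hat\Lambda)\le-2\log(1-\gamma)\le3\gamma .$$

Between the true grid and any grid that fits the data, we then have $\eta\le2\gamma+\sinh(3\gamma)\le6\gamma$. Since $e^{12\gamma}-1\le21\gamma$, Theorems 6 and 7 give (a) and (b). For (c), apply Theorem 10 with $\eta\le\gamma+\sinh(3\gamma/2)\le3\gamma$, and then Lemma 4. ∎

Model errors enter through the same metric. If the loads have correlation matrix $C\succ0$, the voltage covariance is at distance $d(I,C)$ from $X\Sigma X$. Independent meter noise whose covariance is at most $\nu$ times the voltage covariance adds at most $\log(1+\nu)$. Theorems 6, 7 and 10 cover these effects with $\varepsilon$ increased accordingly.

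Part (a) uses $O(n)$ samples, with no dependence on the grid. This order is optimal, even for bounded $\mu$.

**Proposition 12:** Let $1\le N\le n-3$. Consider any estimator of $X_{n-1,n}$ from the exact vector $r$ and $N$ Gaussian samples. There is a grid with $\mu\le3/2$ on which its error exceeds $\frac15\sqrt{r_{n-1}r_n}$ with probability greater than $1/3$.

*Proof:* Let $m=n-2$ and $L_0=2I-\mathbf 1\mathbf 1^T/m\in\mathbb R^{m\times m}$. Its inverse is $X_0=\frac12(I+\mathbf 1\mathbf 1^T/m)$. Let $T$ be a symmetric $2\times2$ matrix with unit diagonal and $T_{12}\in\{0,\frac12\}$. Draw the entries of $B\in\mathbb R^{2\times m}$ independently and uniformly from $(2b,3b)$, and set

$$L=\begin{bmatrix}L_0+B^TT^{-1}B&-B^TT^{-1}\\-T^{-1}B&T^{-1}\end{bmatrix},\qquad X=L^{-1}=\begin{bmatrix}X_0&X_0B^T\\BX_0&T+BX_0B^T\end{bmatrix}.$$

For both choices of $T$, the entries of $T^{-1}B$ are positive. The matrix $L_0$ has negative off-diagonal entries, and $L_0$ and $T^{-1}$ have positive row sums. Also, as $b\to0$, $\mu$ tends to a limit not exceeding $4/3$. We can therefore fix $b>0$ so small that $L$ is always a reduced Laplacian with $\mu\le3/2$, and all entries of $BX_0B^T$ lie in $[0,0.01]$.

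An estimate with error at most $\frac15\sqrt{r_{n-1}r_n}$ then reveals $T$, by comparison with $1/4$. It suffices to show that the two choices of $T$ can be made indistinguishable.

Take $\Sigma=\operatorname{diag}(I_m,\zeta^2I_2)$. The vector $r$ is a function of $q(B)=\operatorname{diag}(BX_0B^T)$ that does not depend on $T$. The samples at the first $m$ buses and at the last two, arranged in columns, are

$$U=X_0(G_1+\zeta B^TG_2),\qquad V=BU+\zeta TG_2,$$

where $G_1,G_2$ are independent standard Gaussian matrices.

Given $(B,G_2)$, the matrix $U$ is a translate of the nondegenerate Gaussian $U_0=X_0G_1$ by $O(\zeta)$. Replacing $U$ by $U_0$, also inside $V$, thus changes the law of $(U,q(B),V)$ by $o(1)$ in total variation as $\zeta\to0$.

Now condition on $G_2$ and on $U_0$, which has rank $N$ almost surely. For a row $z$ of $B$, the map $z\mapsto(zX_0z^T,zU_0)\in\mathbb R^{N+1}$ has surjective differential unless $X_0z^T$ lies in the column space of $U_0$. This exceptional set is null, because $N<m$. Hence $(q(B),BU_0)$ has a conditional density.

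Translation is continuous in $L^1$. By dominated convergence, dropping the term $\zeta TG_2$ therefore also costs $o(1)$ in total variation. For both choices of $T$, the law of the observations thus converges in total variation to that of $(U_0,q(B),BU_0)$.

For small $\zeta$, every test for $T$ then has error probability greater than $1/3$ on average over $T$ and $B$. The same holds for at least one pair $(T,B)$. ∎

## VII. CONCLUSIONS

In the linear model with uncorrelated loads, the effective impedances supply the information that the voltage covariance lacks. Together they determine any meshed grid. The stability of the transfer impedances does not depend on the network or on the loads, and that of the Laplacian depends only on $\mu$.

One gap remains. The convex program is guaranteed for errors of order $\mu^{-2}$, while the Laplacian is stable for errors of order $\mu^{-1}$ and the transfer impedances for errors of constant size. We do not know a polynomial-time method for these wider ranges. We have also not treated unmetered loads, lines with different inductance/resistance ratios, or the nonlinear power flow equations, and the algorithm has not been tested numerically.
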